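# Global Pose Synchronization on SE(3) under Actuator Lag: The Role of the Non-Diagonal Weighting Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent hybrid feedback globally synchronizes the poses of fully actuated rigid bodies connected by a tree, and it admits a weighting matrix with a nonzero rotation–translation block $b$. This paper asks whether the guarantee survives when the commanded body-frame wrenches pass through a common first-order lag with a small time constant $\epsilon$. We prove that the law has a positive lag margin, uniform over compact sets of masses and inertias, if and only if $b=0$. When $b\ne0$, for every tree, all gains and every small $\epsilon$, there are inertias (convergent as $\epsilon\to0$) for which the bodies remain at distances of order $\epsilon^{-3/2}$ forever. For two identical bodies with a suitably aligned principal axis, no tuning of the inertia is needed: from an open set of planar initial conditions, the attitudes synchronize while the distance grows like $t^4$. A modification of the potential outside any prescribed range restores the margin for every $b$.

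## 1. Introduction

Teams of spacecraft, aerial vehicles and robots often have to agree on both position and orientation. Continuous time-invariant feedback cannot achieve global asymptotic stability (GAS) in this problem, because of the topology of $SO(3)$. Synergistic hybrid feedback removes the obstruction for a single attitude (Mayhew and Teel, 2013), and Wang and Tayebi (2022) reached $SE(3)$ by using one scalar that flows and resets. With one such scalar per edge, GAS on trees was obtained on $SO(3)$ by Boughellaba et al. (2025) and on $SE(3)$ by Lin et al. (2026a,b). The last two works allow a non-diagonal weighting matrix, as produced by landmarks whose centroid is not at the origin of the frame. Their plant model applies the commanded wrench instantly.

Real actuators lag. Singular perturbation theory for hybrid systems then gives semiglobal practical stability (Sanfelice and Teel, 2011), while global conclusions need additional Lyapunov and interconnection conditions (Saberi and Khalil, 1984; Poveda and Teel, 2025). On $SO(3)$, the gradient term can be passed through a fast filter without losing GAS (Berkane et al., 2017; Wang and Tayebi, 2022, Theorem 2). Those results, the closest to ours, concern one body, leave the damping unfiltered, and use a bounded gradient. On $SE(3)$ the gradient is unbounded, and with a non-diagonal weighting matrix so is its torque component.

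We show that the off-diagonal block decides whether the law of Lin et al. has a global lag margin that is uniform over compact sets of masses and inertias. The failure combines two effects that are known separately. Phase lag can push the frequency of a phase-locked loop away from lock (Gardner, 2005). Actuator lag in a spinning vehicle rotates the control action and can cause coning instability (Yan et al., 2010). Here the two sustain each other: distance drives spin, and spin turns the attracting force sideways. We construct periodic solutions of this kind on every tree and unbounded ones in a planar two-body setting. We also give a redesign that excludes both for small lags.

## 2. Preliminaries

### 2.1 Notations

We write $y^\times z=y\times z$, and $(\cdot)^\vee$ is the inverse of $(\cdot)^\times$. The mean of a $2\pi$-periodic function is $\langle\cdot\rangle$, and $\mathrm i$ is the imaginary unit. The letter $C$ denotes positive constants that may change from line to line. Hybrid solutions are understood as in Goebel et al. (2012). A point is GAS if it is stable and every maximal solution is complete and converges to it.

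### 2.2 Poses and Graphs

Body $i$ has pose $X_i=(R_i,p_i)\in SE(3)$ and body velocity $\xi_i=(\omega_i,v_i)$, so that $\dot R_i=R_i\omega_i^\times$ and $\dot p_i=R_iv_i$. The interaction graph has $N\ge2$ vertices, $M$ oriented edges and Laplacian $L$. An edge $k$ with positive end $i$ and negative end $j$ carries the relative pose $\bar X_k=(\bar R_k,\bar p_k)=X_j^{-1}X_i$. Symbols without an index denote stacked vectors, on which $N\times N$ matrices act blockwise.

## 3. Problem Statement

With wrench $u_i=(\tau_i,f_i)$, the dynamics are
$$J_i\dot\omega_i=J_i\omega_i\times\omega_i+\tau_i,\qquad m_i\dot v_i=m_iv_i\times\omega_i+f_i. \tag{1}$$
Let $\mathbb I_i=\mathrm{blkdiag}(J_i,m_iI_3)\succ0$.

We recall the law of Lin et al. (2026a). Its weighting matrix is
$$\mathbb A=\begin{bmatrix}A&b\\ b^\top&d\end{bmatrix},\qquad d>0,$$
where $W:=A-bb^\top/d\succeq0$ and $\mathrm{tr}(W)I_3-W\succ0$. Put $c=b/d$. Given a unit vector $u_{c1}$ and $\gamma>0$, the edge potential is
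$$
\begin{aligned}
U(\bar X,\theta)&=U_R(\bar R,\theta)+\tfrac d2\|\bar p-(I_3-\bar R)c\|^2,\\
U_R(\bar R,\theta)&=\mathrm{tr}\big(W(I_3-\bar Re^{\theta u_{c1}^\times})\big)+\tfrac\gamma2\theta^2 .
\end{aligned}\tag{2}
$$
Fix a finite nonempty set $\Theta\subset\mathbb R$ and $\delta>0$, and let
$$\mu_U(\bar R,\theta)=U_R(\bar R,\theta)-\min_{\theta'\in\Theta}U_R(\bar R,\theta').$$
Flow is allowed when $\mu_U\le\delta$ on all edges, and then $\dot\theta_k=-k_\theta\nabla_\theta U_R(\bar R_k,\theta_k)$. A jump resets $\theta_k$ to a minimizer in $\Theta$ on one or more edges where $\mu_U\ge\delta$, and changes nothing else.

Let $P=\frac{k_X}2\sum_kU(\bar X_k,\theta_k)$. The gradient wrench $G$, with torque part $G^\tau$ and force part $G^f$, is minus the body-frame gradient of $P$ with respect to the poses. Along flows,
$$\dot P=-\xi^\top G-\tfrac{k_X}{2k_\theta}\|\dot\theta\|^2. \tag{3}$$
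With $\kappa=k_Xd/2$, differentiation of (2) gives
$$G_i^f=-\kappa R_i^\top\sum_jL_{ij}(p_j+R_jc),\qquad G_i^\tau=c\times G_i^f+\sigma_i, \tag{4}$$
where $\sigma_i$ is the bounded torque due to $U_R$. Thus $c$ acts as a lever arm.

The commanded wrench is $G-D\xi$, where $D=k_\xi I_N+k_eL$. Throughout, $k_X,k_\xi,k_\theta>0$ and $k_e\ge0$, and the following assumptions hold.

**Assumption 1.** The graph is a tree.

**Assumption 2.** One has $\mu_U>\delta$ at every critical point of $U_R$ other than $(I_3,0)$.

Lin et al. (2026b, Lemma 3) give parameters satisfying Assumption 2 whenever the eigenvalues of $W$ obey $0<\lambda_1\le\lambda_2<\lambda_3$. They prove GAS for $u=G-D\xi$. We replace this equation by
$$\epsilon\dot u=-u+G-D\xi . \tag{5}$$
The state is $(\bar X,\theta,\xi,u)$. The target $\mathcal A$ is the point where every $\bar X_k$ is the identity and $\theta,\xi,u$ vanish. Since the controller does not use the masses or inertias, a margin should tolerate uncertainty in them.

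**Definition 1.** A law has a *global lag margin* if, for every compact set $\mathcal K$ of positive masses and positive definite inertias, there is $\epsilon^*>0$ such that $\mathcal A$ is GAS for all plants in $\mathcal K$ and all $\epsilon\in(0,\epsilon^*]$.

Our objective is to decide which matrices $\mathbb A$ give a global lag margin, and to repair the law for the others.

## 4. Potential Function Design with Bounded Torque

Fix any range $r_0>0$. Choose a smooth compactly supported function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,r_0]$ and $4\|c\|\,|\chi'|\le1$. Define
$$U_\chi(\bar X,\theta)=U_R(\bar R,\theta)+\tfrac d2\big\|\bar p-\chi(\|\bar p\|)(I_3-\bar R)c\big\|^2. \tag{6}$$
The *modified law* uses $U_\chi$ in the definitions of $P$ and $G$. It has the same measurements and resets as the original law. The two coincide when all $\|\bar p_k\|\le r_0$, and everywhere if $b=0$.

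**Lemma 1.** *For the modified law, resets do not change $G^f$, and there is $C$ such that:*

1. $\|G^\tau\|\le C$ *and* $\|G\|^2\le CP$ *everywhere;*
2. $\|\dot G\|\le C(\|\xi\|+\|\dot\theta\|+\|\omega\|\|G\|)$ *along flows;*
3. $P\le C(\|G\|^2+\|\dot\theta\|^2)$ *on the flow set.*

*Moreover, $P$ is proper on $(SE(3)\times\mathbb R)^M$, and its only zero is the synchronized configuration, where its Hessian is positive definite.*

**Proof.** See Appendix A. ∎

## 5. Hybrid Pose Synchronization under Actuator Lag

### 5.1 Existence of a Margin

**Theorem 1.** *Under Assumptions 1 and 2, the modified law has a global lag margin for every $b$. Within the margin, every solution has finitely many jumps and is eventually exponentially convergent.*

**Proof.** Fix $\mathcal K$ and let $\epsilon\le1$. All constants below are independent of $\epsilon$, of the plant in $\mathcal K$ and of the solution.

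*Step 1: an ultimate bound on the spin.* Let $\mathbb J=\mathrm{blkdiag}(J_i)$, $\varrho=(1+\epsilon^2\|\omega\|^2)^{-1}$ and
$$\mathcal W=\tfrac12\omega^\top\mathbb J\omega+\tfrac\epsilon2\tau^\top D^{-1}\tau+\alpha_1\epsilon\varrho\,\tau^\top\omega .$$
This function is unchanged by jumps. By (1), (5) and Lemma 1, its first two terms have derivative
$$-\tau^\top D^{-1}(\tau-G^\tau)\le C-\|\tau\|^2/C.$$
The Jacobian of $\omega\mapsto\varrho\omega$ has norm at most $\varrho$. Also, $\|\dot\omega\|\le C(\|\omega\|^2+\|\tau\|)$ and $\epsilon\sqrt\varrho\,\|\omega\|\le1$. Hence
$$\tfrac{d}{dt}(\epsilon\varrho\,\tau^\top\omega)\le-k_\xi\varrho\|\omega\|^2+C\sqrt\varrho\,\|\omega\|(1+\|\tau\|)+C\|\tau\|^2 .$$
Fix $\alpha_1>0$ small. Then $\mathcal W$ is uniformly comparable to $\|\omega\|^2+\epsilon\|\tau\|^2$. Young's inequality and $2\varrho\|\omega\|^2\ge\min\{\|\omega\|^2,\epsilon^{-2}\}$ give
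$$\dot{\mathcal W}\le C-\min\{\mathcal W,\epsilon^{-2}\}/C .$$
For small $\epsilon$, therefore, $\dot{\mathcal W}\le-1$ above a fixed level. So $\omega$ and $\tau$ are bounded, and $\omega$ has a uniform ultimate bound. By (5), so does $\tau$.

Each $\theta_k$ is bounded, because $\dot\theta_k=-k_\theta\gamma\theta_k+O(1)$ and $\Theta$ is finite. With $\omega$ bounded, the remaining equations have linear growth, which excludes finite escape. On each edge, $\mu_U$ is zero just after a reset and varies at a bounded rate, so resets cannot accumulate. Flow is possible whenever a jump is not. Every maximal solution thus exists for all $t\ge0$. It eventually stays in
$$\mathcal R=\{\|\omega\|\le C_1,\ \|\tau\|\le C_1\},$$
for a fixed $C_1$.

*Step 2: convergence in $\mathcal R$.* Let $e=u-G+D\xi$, and consider the composite function
$$\mathcal V=P+\tfrac12\xi^\top\mathbb I\xi+\alpha_2\mathcal Z,\qquad \mathcal Z=\tfrac12\|e\|^2-\xi^\top\mathbb IG .$$
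By (3), the first two terms have derivative
$$-\xi^\top D\xi-\tfrac{k_X}{2k_\theta}\|\dot\theta\|^2+\xi^\top e .$$
In $\mathcal R$ one has $\|\mathbb I\dot\xi-G\|\le C(\|\xi\|+\|e\|)$ and $\|\dot G\|\le C(\|\xi\|+\|\dot\theta\|+\|G\|)$. Since $\dot e=-e/\epsilon-\dot G+D\dot\xi$, it follows that
$$\dot{\mathcal Z}\le-\|e\|^2/\epsilon-\tfrac12\|G\|^2+C(\|\xi\|^2+\|\dot\theta\|^2+\|e\|^2).$$
A jump in $\mathcal R$ lowers $P$ by at least $k_X\delta/2$. It changes $\mathcal Z$ by at most $C$, because only $G^\tau$ changes in $\mathcal Z$, and $\omega,\tau,G^\tau$ are bounded.

Choose first $\alpha_2>0$ and then $\epsilon^*$ small. By Lemma 1, $\mathcal V$ is comparable to $P+\|\xi\|^2+\|e\|^2$, and in $\mathcal R$
$$\dot{\mathcal V}\le-\mathcal V/C,\qquad \mathcal V^+\le\mathcal V-k_X\delta/4 .$$
Small sublevel sets of $\mathcal V$ lie in the interior of $\mathcal R$, which gives stability. Together with Step 1, these inequalities give the remaining claims. ∎

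### 5.2 Loss of the Margin

**Theorem 2.** *Consider the original law under Assumptions 1 and 2, with $b\neq0$ and all masses equal to any $m>0$. There are inertias $J_i^*\succ0$ and, for all small $\epsilon>0$, inertias $J_i(\epsilon)\to J_i^*$ for which the closed loop has a periodic solution that never meets the jump set. Along it, uniformly in time as $\epsilon\to0$,*
$$\bar R_k\to I_3,\qquad \epsilon^{3/2}\|\bar p_k\|\to\ell_k>0,\qquad \epsilon\|\omega_i\|\to\frac{k_\xi+k_e\lambda}{\sqrt{m\kappa\lambda}},$$
*where $\lambda$ is the largest eigenvalue of $L$.*

**Proof.** We use a Lyapunov–Schmidt reduction in which the inertias are among the unknowns. Choose a unit vector $n\perp c$. Identify $n^\perp$ with $\mathbb C$ so that $c$ is positive real and $n^\times$ is multiplication by $\mathrm i$. Take
$$J_i=\Lambda_i\big(\tfrac23I_3+\tfrac13nn^\top\big),\qquad\Lambda_i>0 .$$

*Step 1: equations for a periodic solution.* Put $\epsilon=h^2$ and $s=wt/\epsilon$ with $w>0$, and let a prime denote $d/ds$. We seek
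$$
\begin{gathered}
R_i=e^{\nu tn^\times}T_iS_i(s),\qquad T_i=e^{a_i^\times},\qquad S_i=e^{h\eta_i(s)^\times}e^{sn^\times},\\
p_i=h^{-3}\big(e^{\nu tn^\times}x_i(s)+v_0tn\big),\qquad \dot p_i=h^{-3}e^{\nu tn^\times}y_i(s).
\end{gathered}
$$
Here $\nu,v_0\in\mathbb R$ and $a_i\in n^\perp$ are constants. The functions $\eta_i,x_i,y_i,\theta_k$ are $2\pi$-periodic in $s$, and $\langle\eta_i\rangle=0$. All relative poses are then periodic, as are
$$
\begin{aligned}
\hat\omega_i&:=h^2\omega_i=w(S_i^\top S_i')^\vee+h^2\nu S_i^\top T_i^\top n,\\
\hat v_i&:=h^3v_i=S_i^\top T_i^\top y_i,\\
\hat g_i&:=h^3G_i^f=-\kappa S_i^\top T_i^\top\textstyle\sum_jL_{ij}(x_j+h^3T_jS_jc).
\end{aligned}
$$
The operator $\mathcal H=(1+w\,d/ds)^{-1}$ is bounded on continuous periodic functions, preserves means, and is analytic in $w>0$. The periodic solution of (5) is $f_i=h^{-3}\hat f_i$, $\tau_i=h^{-4}\hat\tau_i$, where
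$$\hat f_i=\mathcal H[\hat g_i-(D\hat v)_i],\qquad \hat\tau_i=\mathcal H[h\,c\times\hat g_i-h^2(D\hat\omega)_i+h^4\sigma_i].$$
With $\Pi_i=S_iJ_i\hat\omega_i$, the remaining flow equations are exactly
$$
\begin{aligned}
wx_i'&=h^2(y_i-\nu n\times x_i-v_0n),\\
wy_i'&=h^2(m^{-1}T_iS_i\hat f_i-\nu n\times y_i),\\
w\theta_k'&=-h^2k_\theta\nabla_\theta U_R(\bar R_k,\theta_k),
\end{aligned}\tag{7}
$$
$$\mathcal E_i:=w\Pi_i'+h^2\nu(T_i^\top n)\times\Pi_i-S_i\hat\tau_i=0. \tag{8}$$

*Step 2: extension to $h=0$.* Write $x=\bar x+h^2\tilde x$, with $\bar x$ constant and $\langle\tilde x\rangle=0$, and decompose $y$ and $\theta$ likewise. Take $\eta\in C^2$, $\tilde x,\tilde y,\tilde\theta\in C^1$, and residuals in $C^0$. The residuals are smooth in $h$ and in the unknowns. Divide (7) by $h^2$ and split it into its mean and zero-mean parts.

Let $E_i=-\kappa T_i^\top(L\bar x)_i$. For any constant vector $E$,
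$$\mathcal H[e^{-sn^\times}E]=e^{-sn^\times}(I_3-wn^\times)^{-1}E .$$
Since $J_i$ commutes with $e^{sn^\times}$,
$$\Pi_i=w\Lambda_in+hw(J_i\eta_i'-\Lambda_in\times\eta_i)+O(h^2).$$
Thus $\mathcal E_i$ vanishes at $h=0$, and its coefficient of $h$ is
$$w^2(J_i\eta_i''-\Lambda_in\times\eta_i')-(e^{sn^\times}c)\times(I_3-wn^\times)^{-1}E_i. \tag{9}$$
Because $c\perp n$, this has zero mean for all values of the unknowns. We may therefore divide $\mathcal E_i-\langle\mathcal E_i\rangle$ by $h$ and $\langle\mathcal E_i\rangle$ by $h^2$. The resulting system is smooth through $h=0$ and equivalent to (7)–(8) for $h\ne0$.

*Step 3: the limit system.* The differential operator in (9) is invertible between the zero-mean spaces, since its only characteristic frequencies are $0$ and $\pm3/2$. At $h=0$ it determines $\eta_i$ as $\Lambda_i^{-1}$ times a linear function of $E_i$. Consequently,
$$\partial_h\big|_{h=0}\big\langle S_i\big(c\times\mathcal H[S_i^\top E_i]\big)\big\rangle=\Lambda_i^{-1}\mathcal Q_w(E_i),$$
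where $\mathcal Q_w:\mathbb R^3\to\mathbb R^3$ is a homogeneous quadratic map, smooth in $w$.

For $E_i\perp n$, set $\varsigma(s)=\|c\|\,\mathrm{Im}(E_ie^{-\mathrm is})$. Then $\eta_i=\eta_0n$, with
$$\eta_0=-\frac{\mathcal H\varsigma}{w^2\Lambda_i}=-\frac{\varsigma-w\varsigma'}{w^2\Lambda_i(1+w^2)} .$$
The mean being differentiated is $\langle\varsigma(s+h\eta_0)\rangle n$, whose derivative is $\langle\varsigma'\eta_0\rangle n$. Hence
$$\mathcal Q_w(E)=\frac{\|c\|^2\|E\|^2}{2w(1+w^2)}\,n\qquad(E\perp n). \tag{10}$$
The mean equations at $h=0$, apart from those for $\bar\theta$, are $\bar y_i=\nu n\times\bar x_i+v_0n$ and
$$m\nu\,n\times\bar y_i=T_i(I_3-wn^\times)^{-1}\Big(E_i-\sum_jD_{ij}T_j^\top\bar y_j\Big), \tag{11}$$
$$\nu w\Lambda_i(T_i^\top n)\times n+k_\xi wn=\Lambda_i^{-1}\mathcal Q_w(E_i). \tag{12}$$

A tree is bipartite, so a diagonal sign matrix conjugates $L$ to an irreducible nonnegative matrix. By the Perron–Frobenius theorem, $\lambda$ is simple, and its unit eigenvector $\varphi$ has nonzero entries with opposite signs across each edge. Write $\bar x_i=z_i+\zeta_in$ with $z_i\in\mathbb C$. For a constant $r>0$ to be chosen, impose
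$$\varphi^\top z=r,\qquad\textstyle\sum_i\zeta_i=0 .$$

When $(\zeta,v_0,a)=0$, the $n$-component of (11) and the $n^\perp$-component of (12) hold identically. The other components read
$$\big[\kappa L+\mathrm i\nu D-m\nu^2(1-\mathrm iw)I_N\big]z=0,\qquad \Lambda_i=\frac{\kappa^2\|c\|^2|(Lz)_i|^2}{2k_\xi w^2(1+w^2)}. \tag{13}$$
They are solved by
$$z=r\varphi,\qquad\nu=-\sqrt{\kappa\lambda/m},\qquad w=\frac{k_\xi+k_e\lambda}{\sqrt{m\kappa\lambda}},\qquad\Lambda_i=r^2\Lambda_i^0, \tag{14}$$
where $\Lambda_i^0>0$ is independent of $r$.

*Step 4: nondegeneracy.* By the observation preceding (13), the Jacobian of (11)–(12) is block triangular, with blocks for $(z,\nu,w,\Lambda)$ and for $(\zeta,v_0,a)$.

Consider the first block. On an eigenvector of $L$ with eigenvalue $\lambda'\ne\lambda$, the matrix in (13) acts as a scalar with real part $\kappa(\lambda'-\lambda)\ne0$. Along $\varphi$, the equation is
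$$\big(\kappa\lambda-m\nu^2,\ \nu(k_\xi+k_e\lambda)+m\nu^2w\big)=0,$$
whose Jacobian in $(\nu,w)$ has determinant $-2m^2\nu^3\neq0$. The last equations in (13) determine $\Lambda$ nondegenerately. So the first block is invertible.

For the second block, note that $(T_i^\top n)\times n=a_i+O(\|a_i\|^2)$. At (14), $E_i$ and $\bar y_i$ are proportional to $r$. A kernel vector therefore satisfies
$$\kappa L\zeta+k_\xi v_0\mathbf 1=rB_1a,\qquad r^2\nu w\Lambda_i^0a_i=(B_2a+r^{-1}B_3\zeta)_i,$$
with matrices $B_1,B_2,B_3$ independent of $r$. As $\sum_i\zeta_i=0$, the first equation gives $(\zeta,v_0)$ as $r$ times a fixed linear function of $a$. The second becomes $r^2\nu w\Lambda_i^0a_i=(B_4a)_i$, with $B_4$ independent of $r$. Fix $r$ so large that this forces $a=0$. The second block is then invertible.

At $h=0$, the unknown $\bar\theta_k$ occurs only in the third line of (7). At (14) the mean of that line is solved by $\bar\theta_k=0$, and
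$$\partial_\theta^2U_R(I_3,0)=\gamma+u_{c1}^\top(\mathrm{tr}(W)I_3-W)u_{c1}>0 .$$
Each of $\tilde x,\tilde y,\tilde\theta$ occurs only in its own zero-mean equation, through the invertible operator $w\,d/ds$. The derivative of the whole system is therefore invertible.

*Step 5: conclusion.* The implicit function theorem continues (14) to all small $h$. As $h\to0$, one has $(\bar R_k,\theta_k)\to(I_3,0)$ uniformly. Since $\mu_U(I_3,0)\le0<\delta$, the solution avoids the jump set. The stated limits follow from (14), with $\ell_k=r|\varphi_i-\varphi_j|$. ∎

Theorem 1 covers the original law when $b=0$. When $b\neq0$, Theorem 2 applies in any compact neighborhood of the plant $(m,J_i^*)$. This gives the main result.

**Corollary 1.** *Under Assumptions 1 and 2, for every choice of gains, the original law has a global lag margin in the sense of Definition 1 if and only if $b=0$.*

**Remark 1.** For small $\epsilon$ the target remains locally asymptotically stable, because the original and modified laws agree near it. Retuning $\Theta$ or $\delta$ does not restore the margin, since no reset occurs on the solution of Theorem 2.

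**Remark 2.** For pose observers, moving the origin to the landmark centroid decouples rotation from translation (Wang and Tayebi, 2018). That remedy does not apply here. The vector $c$ is the offset between the center of mass and the point where the force acts, and no change of frame removes it.

## 6. An Example with Unbounded Solutions

The inertias in Theorem 2 depend on $\epsilon$. Under an alignment condition, a single plant fails for all small $\epsilon$, and it does so through unbounded solutions.

Take two identical bodies with mass $m$ and inertia $J$. Suppose that
$$b\ne0,\quad\text{and some unit eigenvector }n\text{ of both }W\text{ and }J\text{ is orthogonal to }b\text{ and }u_{c1}. \tag{15}$$
For instance, take $W=\mathrm{diag}(1,2,3)$, for which Lin et al. prescribe $u_{c1}=(0,\sqrt{2/5},\sqrt{3/5})$. Then (15) holds for every diagonal $J$ and every nonzero $b$ with first entry zero, however small.

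Call a state *planar* if $\theta=0$, the relative attitude is a rotation about $n$, the vectors $\omega_i,\tau_i$ are parallel to $n$, and $\bar p,v_i,f_i$ are orthogonal to $n$. Put
$$\Lambda=n^\top Jn,\qquad\beta=\tfrac{k_X}2(\mathrm{tr}A-n^\top An)>0 .$$

**Theorem 3.** *Assume (15) and $0<\epsilon<(2k_\xi+k_e)/\beta$. Under the original law, there is a nonempty relatively open set of planar states from which the solution never jumps and satisfies, as $t\to\infty$,*
$$\bar R\to I_3,\qquad\|\omega_i\|\sim\frac{\kappa\,t^2}{7\sqrt3\,m\epsilon},\qquad\|p_1-p_2\|\sim\frac{\kappa\sqrt{2\Lambda k_\xi}}{147\,m^2\|c\|}\,\frac{t^4}{\epsilon^{3/2}} .$$

**Proof.** See Appendix B. ∎

**Remark 3.** These solutions extend to identical bodies on any tree with a perfect matching. Color the vertices 1 and 2 so that exactly the matched edges join different colors, and give each body the motion of its color. The unmatched edges then exert no wrench.

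## 7. Conclusion

With ideal actuators, the hybrid law is GAS on trees whatever the off-diagonal block of its weighting matrix. With a common first-order lag, it has a margin uniform over compact sets of plants exactly when that block vanishes. Fading the lever arm out at long range restores the margin and leaves the law unchanged within a prescribed range.

Our counterexamples start with large separation and spin. We have not shown that failure can occur from rest or from a set of positive measure in the full state space. It also remains open whether a fixed generic inertia has a margin when $b\ne0$.

## Appendix A. Proof of Lemma 1

For an edge with $q=p_i-p_j$, the second term of (6) is
$$\Phi=\tfrac d2\|q+\chi(\|q\|)(R_i-R_j)c\|^2.$$
It differs from $\frac d2\|q\|^2$ by a smooth compactly supported function of $(R_i,R_j,q)$. Hence
$$G_i=\big(0,\,-\kappa R_i^\top(Lp)_i\big)+G_i^0, \tag{16}$$
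where $G^0$ and its first derivatives are bounded. The force does not depend on $\theta$. This gives the claim on resets and the torque bound. It also gives $\|Lp\|\le C(1+\|G\|)$, and therefore item 2.

Next,
$$U_R-\tfrac\gamma2\theta^2=\tfrac12\|(I_3-\bar Re^{\theta u_{c1}^\times})W^{1/2}\|_F^2 .$$
So the pose-dependent part of $P$ is the squared norm of a map with bounded derivatives, which yields $\|G\|^2\le CP$.

Properness is clear from (6). At the target, with $\bar R=e^{x^\times}$, the Hessian of $U_\chi$ is the positive definite form
$$(x+\theta u_{c1})^\top(\mathrm{tr}(W)I_3-W)(x+\theta u_{c1})+\gamma\theta^2+d\|\bar p+x\times c\|^2 .$$
Also, $U_\chi=0$ forces in turn $\theta=0$, $\bar R=I_3$ and $\bar p=0$.

On a tree, the linear map from the edge gradients to $G$ is injective (Lin et al., 2026a, Lemma 1). With the Hessian above, this proves item 3 near the target. Far from the target, item 3 follows from the quadratic growth of $P$ and from
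$$\textstyle\sum_k\|\bar p_k\|+\|\theta\|\le C(1+\|G\|+\|\dot\theta\|),$$
which holds by (16), connectedness and the equation for $\dot\theta$.

By compactness, it remains to show that $G=0$ and $\dot\theta=0$ occur in the flow set only at the target. At such a point every edge is critical for $U_\chi$. The Jacobian of
$$\bar p\mapsto\bar p-\chi(\|\bar p\|)(I_3-\bar R)c$$
differs from $I_3$ by at most $2\|c\||\chi'|\le1/2$ in norm. So $\nabla_{\bar p}\Phi=0$ implies $\Phi=0$, and then all first derivatives of $\Phi$ vanish. Thus $(\bar R,\theta)$ is critical for $U_R$. Assumption 2 gives $(\bar R,\theta)=(I_3,0)$, whence $\bar p=0$. ∎

## Appendix B. Proof of Theorem 3

Here $\epsilon$ is fixed, and constants may depend on it.

*Step 1: planar equations.* At a planar state, the skew part of $W\bar R$ is a multiple of $n^\times$. So $\sigma_i$ is parallel to $n$, and $\nabla_\theta U_R=0$ because $n\perp u_{c1}$. Planar states are therefore invariant under the flow.

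Identify $n^\perp$ with $\mathbb C$ as before. Write $R_i=e^{\mathrm i\phi_i}$, $\omega_i=\dot\phi_i$, $F_i=R_if_i$, $q=p_1-p_2$, $\Delta=\phi_1-\phi_2$, and $s_1=-s_2=1$. Equations (1), (4) and (5) become
$$\ddot\omega_i=-\dot\omega_i/\epsilon-\gamma_0\omega_i-\mathrm{Im}\,Q_i-s_i\Sigma, \tag{17}$$
$$m\ddot p_i=F_i,\qquad\epsilon\dot F_i=(\mathrm i\epsilon\omega_i-1)F_i-s_i\kappa q+O(1+|\dot p_1|+|\dot p_2|), \tag{18}$$
where
$$\gamma_0=\frac{k_\xi}{\epsilon\Lambda},\qquad Q_i=\frac{s_i\kappa\|c\|}{\epsilon\Lambda}\,qe^{-\mathrm i\phi_i},\qquad\Sigma=\frac{\beta\sin\Delta+k_e\dot\Delta}{\epsilon\Lambda}.$$
Define $\Omega>0$ and phases $\vartheta_i$ by $Q_i=\sqrt{2\gamma_0}\,\Omega^2e^{-\mathrm i\vartheta_i}$. Then
$$|q|=\frac{\sqrt{2\epsilon\Lambda k_\xi}}{\kappa\|c\|}\,\Omega^2. \tag{19}$$
Let $Y_i=(\omega_i,\pi_i)$, with $\pi_i=\dot\omega_i+\mathrm{Re}\,Q_i/\omega_i$. We work in the region
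$$\Omega\ge\Omega_0,\quad\|Y_i/\Omega-(1,0)\|\le\tfrac12,\quad\|Y_1-Y_2\|\le K,\quad|\dot p_i|,|F_i|\le K\Omega^{3/2}. \tag{20}$$
The constant $K$ is chosen first and $\Omega_0$ afterwards. In this region,
$$\dot\omega_i=O(\Omega),\qquad\dot\Omega=O(\Omega^{1/2}),\qquad\dot\vartheta_i=\omega_i+O(\Omega^{-1/2}).$$

*Step 2: averaging the rotation.* We use the usual near-identity transformations (Sanders et al., 2007) and keep the remainders. From (17),
$$\dot Y_i=\mathsf F(\vartheta_i,Y_i,\Omega)+(0,\ r_i-s_i\Sigma),$$
where $r_i=\mathrm{Re}(Q_i\dot q/q)/\omega_i=O(\Omega^{1/2})$ and
$$\mathsf F=\Big(\pi-\frac{\mathrm{Re}\,Q}{\omega},\ -\gamma_0\omega-\Big(\frac1\epsilon+\frac{\mathrm{Re}\,Q}{\omega^2}\Big)\Big(\pi-\frac{\mathrm{Re}\,Q}\omega\Big)\Big).$$
This function is homogeneous of degree one in $(Y,\Omega)$, and its mean in $\vartheta$ is
$$\bar{\mathsf F}=\big(\pi,\ -\pi/\epsilon-\gamma_0\omega+\gamma_0\Omega^4/\omega^3\big).$$

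Write $\simeq$ for equality up to $O(\Omega^{-1/2})$ plus the time derivative of a smooth function of the state of size $O(\Omega^{-1/2})$. Differentiating $\mathrm{Im}(Q_i\dot q/q)/\omega_i^2$ shows that $r_i\simeq0$.

Let $\mathsf G(\vartheta,Y,\Omega)$ be smooth, periodic with zero mean in $\vartheta$, and homogeneous of degree $l$ in $(Y,\Omega)$. Let $\mathsf G^\sharp$ be its zero-mean primitive in $\vartheta$, divided by $\omega$. The chain rule gives
$$\tfrac d{dt}\mathsf G^\sharp=\mathsf G+(\partial_Y\mathsf G^\sharp)\mathsf F+O(\Omega^{l-3/2}). \tag{21}$$
In particular, $\mathsf G\simeq0$ if $l=0$.

Put $\mathsf K=(\mathsf F-\bar{\mathsf F})^\sharp$, which has degree zero and zero mean, and $Z_i=Y_i-\mathsf K(\vartheta_i,Y_i,\Omega)$. By (21) and Taylor's formula,
$$\dot Z_i=\bar{\mathsf F}(Z_i,\Omega)+\mathsf M(\vartheta_i,Y_i,\Omega)+(0,\ r_i-s_i\Sigma)+O(\Omega^{-1/2}), \tag{22}$$
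where $\mathsf M=(\partial_Y\bar{\mathsf F})\mathsf K-(\partial_Y\mathsf K)\mathsf F$ has degree zero. Hence $\rho_i=Z_i/\Omega-(1,0)$ satisfies
$$\dot\rho_i=\begin{bmatrix}0&1\\-4\gamma_0&-1/\epsilon\end{bmatrix}\rho_i+O(\|\rho_i\|^2)+O(\Omega^{-1/2}), \tag{23}$$
and this matrix is Hurwitz.

Now subtract the two equations (22). One has $\mathsf M\simeq\langle\mathsf M\rangle$, and the values of $\langle\mathsf M\rangle$ for the two bodies differ by $O(\Omega^{-1})$. Since $\mathsf K\simeq0$, the rate $\dot\Delta$ is equivalent under $\simeq$ to the first component of $Z_1-Z_2$. Absorbing the total derivatives, we obtain a function of the state
$$\zeta=(\Delta,\,Z_1-Z_2)+O(\Omega^{-1/2})\in\mathbb R^3$$
such that
$$\dot\zeta=\mathsf A\zeta+O\big(\|\zeta\|(\|\zeta\|+\|\rho\|)\big)+O(\Omega^{-1/2}). \tag{24}$$
The characteristic polynomial of $\mathsf A$ is proportional to
$$\epsilon\Lambda z^3+\Lambda z^2+(4k_\xi+2k_e)z+2\beta.$$
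It is Hurwitz because $\epsilon\beta<2k_\xi+k_e$.

*Step 3: the translation.* Let $V_i=\dot p_i-F_i/(\mathrm im\omega_i)$. By (18) and (20),
$$m\dot V_i=-\frac{\mathrm is_i\kappa q}{\epsilon\omega_i}+O(\Omega^{1/2}).$$
Set $y_i=2s_i\Omega^{1/2}V_i/q$ and $y=(y_1+y_2)/2$. Then $\dot q/q=\Omega^{-1/2}(y+O(\Omega^{-1}))$, so
$$\tfrac d{dt}\Omega^{1/2}=\tfrac14\mathrm{Re}\,y+O(\Omega^{-1}), \tag{25}$$
$$\Omega^{1/2}\dot y_i=-\frac{2\mathrm i\kappa}{m\epsilon}-y_i\big(y-\tfrac14\mathrm{Re}\,y\big)+O(\|\rho_i\|)+O(\Omega^{-1/2}). \tag{26}$$
Without its error terms, (26) has the equilibrium
$$y_1=y_2=y_*:=a\big(1-\tfrac{\sqrt3}2\mathrm i\big),\qquad a=\Big(\frac{16\kappa}{7\sqrt3\,m\epsilon}\Big)^{1/2}.$$
The linearization multiplies $y_1-y_2$ by $-(y_*-a/4)$, whose real part is negative. On $(\mathrm{Re}\,y,\mathrm{Im}\,y)$ it is the Hurwitz matrix
$$a\begin{bmatrix}-3/2&-\sqrt3\\7\sqrt3/8&-7/4\end{bmatrix}.$$

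*Step 4: trapping.* Let $\mathcal L$ be the sum of quadratic Lyapunov functions for the linear parts of (23), (24) and (26), in the variables $\rho_i$, $\zeta$ and $y_i-y_*$. In those equations, only the $O(\Omega^{-1/2})$ terms have constants that depend on $K$. So there are $l_0,\alpha>0$, independent of $K$, such that for large $\Omega_0$
$$\dot{\mathcal L}\le\Omega^{-1/2}\big(-\alpha\mathcal L+C_K\Omega^{-1/2}\big) \tag{27}$$
whenever (20) holds and $\mathcal L\le l_0$. Decrease $l_0$ so that $\mathcal L\le l_0$ implies $\|\rho_i\|\le1/4$, $\|\zeta\|\le1$ and $|y_i-y_*|\le a/2$. We may also require that it keeps $\Delta$ small enough for $\mu_U<\delta$.

Suppose that (20) and $\mathcal L\le l_0$ hold on $[0,T]$. For large $\Omega_0$, (27) prevents $\mathcal L$ from reaching $l_0$ from below, and (25) shows that $\Omega$ increases. Since $\mathsf K$ is bounded independently of $K$,
$$\|Y_i/\Omega-(1,0)\|<\tfrac12,\qquad\|Y_1-Y_2\|\le C_0,\qquad|\dot p_i|\le C_0\Omega^{3/2},$$
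with $C_0$ independent of $K$. By (18), $\tilde F_i=F_i-s_i\kappa q/(\mathrm i\epsilon\omega_i-1)$ then obeys
$$\epsilon\tfrac d{dt}|\tilde F_i|\le-|\tilde F_i|+C_1\Omega^{3/2},$$
with $C_1$ independent of $K$. The bound $|\tilde F_i|\le C_1\Omega^{3/2}$ thus persists if it holds initially, and it gives $|F_i|\le(C_1+1)\Omega^{3/2}$. Take $K>\max\{C_0,C_1+1\}$. A solution that starts strictly inside all these bounds cannot leave them.

Such initial states exist. Take $|q|$ large and $\phi_1=\phi_2$. Solve $Z_i=(\Omega,0)$ for $Y_i$, which is possible by contraction since $\partial_Y\mathsf K=O(\Omega^{-1})$. Then choose $F_i$ and $\dot p_i$ so that $\tilde F_i=0$ and $y_i=y_*$. All the bounds hold strictly at this state, and hence at nearby planar states.

By (25), $\Omega^{1/2}$ lies between two increasing affine functions of $t$. The solution is therefore complete, and $\int_0^\infty\Omega^{-1/2}dt=\infty$. Inequality (27) now yields $\mathcal L\to0$. Thus $\Delta\to0$, $\omega_i/\Omega\to1$ and $\Omega\sim(at/4)^2$. Substitution into (19) gives the stated asymptotics. ∎
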